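# Optimization with set relations: A short proof of conjugate duality

Claude

*Autonomous unpublished manuscript*

The purpose of this note is to give a short proof of Löhne's conjugate duality theorem for functions whose values are closed convex subsets of a Euclidean space. The primal value is read off as a section of a single set, and the dual objective as a family of projections of that set. The only tool is the separation of a point from a closed convex set. For convex data in finite dimensions satisfying the usual relative interior condition, we obtain strong duality whenever the direction $c$ defining the conjugates lies outside the lineality space of the primal value. This covers all nontrivial cases of the original theorem at once. For the remaining $c$ the dual objective is constant.

Keywords: set-valued optimization; set relations; conjugate duality; separation; lineality space

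Mathematics Subject Classification 2020: 90C46; 49N15; 52A20; 90C29

## 1 Introduction

Ordered by inclusion, the closed convex subsets of a Euclidean space form a complete lattice. A set-valued problem therefore has an optimal value, and one can ask whether it equals the value of a dual problem; see [3] for a survey. Löhne [5, Theorem 4.3] proved a theorem of this kind for the problem $\inf_x f(x)\oplus g(Ax)$. His dual variables are ordinary vectors, and his conjugates depend on a fixed direction $c$ in the image space. For convex $f$ and $g$ satisfying a constraint qualification, strong duality holds if $c$ is suitably placed relative to the recession cone $K$ of the primal value.

The proof in [5] applies the scalar Fenchel duality theorem to a family of scalarized problems. To return to sets, it uses rules for support functions of infima and suprema and three lemmas on recession cones and their polars. When $K$ is a linear subspace, a further argument with two auxiliary problems is required.

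Later work varies the dual problem or the setting. Hamel [1, 2] takes pairs of functionals as dual variables and argues by separation in a product space, while Schrage [10] treats such duals by scalarization. Nam, Sandine, Thieu and Yen [8] use the support function of the graph as a conjugate. In these theories the image-space functional is part of the dual variable and may vanish at $c$, so the theorem of [5] does not follow without a further argument. The work closest to ours in method is that of Hernández, Löhne, Rodríguez-Marín and Tammer [4], who reprove a Lagrange duality theorem from [7] by separation. They assume a Slater condition and take $c$ in the interior of an ordering cone, which forces their separating functionals to be nonzero at $c$. No such interior is available in [5].

We work with the graph $G$ of the perturbed problem and prove two things. The constraint qualification implies that the primal value is the section of $\operatorname{cl}G$ at zero. The condition on $c$ implies that the dual value lies in this section. Neither step uses a scalar duality theorem, the existence of multipliers, or polar cones, and the subspace case needs no separate duality argument.

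The ingredients are classical. Comparing the dual value with the closure of the perturbed problem is Rockafellar's approach [9, Section 30]. Lemma 3.1 is a standard consequence of [9, Corollary 6.5.1 and Theorem 6.6], and we include a direct proof. The tilting of a hyperplane in Lemma 3.2 is the device by which vertical half-spaces are removed in the proof of [9, Theorem 12.1]; a set-valued version occurs in [10, Proposition 3.3]. Our contribution is to reduce the theorem to these two steps. The reduction also admits more directions $c$ than [5]. We claim no priority for this extension over the thesis [6], which we have not been able to consult.

Section 2 recalls the image space. Section 3 contains the duality theorem and its proof, and Section 4 treats two special cases. Throughout, $X=\mathbb R^n$, $U=\mathbb R^m$ and $Y=\mathbb R^q$ are identified with their duals. We write $\delta^*(z^*|S):=\sup_{z\in S}\langle z^*,z\rangle$ for the support function of a set $S$. The one result we quote for the duality theorem is the separation theorem in the form [9, Theorem 13.1]: for a nonempty subset $S$ of a Euclidean space,

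$$z\in\operatorname{cl}\operatorname{conv}S\quad\Longleftrightarrow\quad\forall z^*:\ \langle z^*,z\rangle\le\delta^*(z^*|S).\tag{1}$$

## 2 The image space and its operations

We use the notation of [5]. Let $\hat{\mathcal C}^\star$ be the family of closed convex subsets of $Y$, including $\emptyset$, in which $S\le T$ means $S\supseteq T$. In this lattice,

$$\inf_i S_i=\operatorname{cl}\operatorname{conv}\bigcup_i S_i,\qquad\sup_i S_i=\bigcap_i S_i.$$

The same family with the reverse order is denoted by $\hat{\mathcal C}^\diamond$; there the two formulas are interchanged. The symbol $\boxminus S$ stands for the set $-S$, regarded as a member of the other lattice. The addition is $S\oplus T:=\operatorname{cl}(S+T)$.

For arbitrary $S,T\subseteq Y$ we have

$$\operatorname{cl}\operatorname{conv}S\oplus\operatorname{cl}\operatorname{conv}T=\operatorname{cl}\operatorname{conv}(S+T).\tag{2}$$

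If $S$ or $T$ is empty, so are both sides. Otherwise both sides are closed convex sets with support function $\delta^*(\cdot|S)+\delta^*(\cdot|T)$, and (1) applies.

For $f:X\to\hat{\mathcal C}^\star$ put $\operatorname{dom}f:=\{x\mid f(x)\ne\emptyset\}$ and $\operatorname{gr}f:=\{(x,y)\mid y\in f(x)\}$. The function $f$ is *convex* if

$$f(\lambda x+(1-\lambda)x')\supseteq\lambda f(x)\oplus(1-\lambda)f(x')$$

for all $x,x'\in X$ and $\lambda\in(0,1)$. Since the values of $f$ are closed, this says exactly that $\operatorname{gr}f$ is convex. The *conjugate* of $f$ with respect to $c\in Y$ is the function $f_c^*:X^*\to\hat{\mathcal C}^\diamond$ given by

$$f_c^*(x^*):=\operatorname{cl}\operatorname{conv}\bigcup_{x\in X}\big(\langle x^*,x\rangle c-f(x)\big).$$

The *recession cone* of a nonempty closed convex set $P$ is the convex cone $K=0^+P:=\{k\mid P+\mathbb R_+k\subseteq P\}$. The *lineality space* $K\cap(-K)$ thus consists of those $c$ for which $P+\mathbb Rc=P$.

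## 3 Conjugate duality

For a set $G\subseteq U\times Y$, let $G(0):=\{y\mid(0,y)\in G\}$ be its section at zero. For fixed $c\in Y$ and $u^*\in U^*$, consider the linear map

$$L_{u^*}:U\times Y\to Y,\qquad L_{u^*}(w,y):=y+\langle u^*,w\rangle c.$$

The first of our two lemmas uses the constraint qualification, and the second uses the condition on $c$.

**Lemma 3.1** *Let $G\subseteq U\times Y$ be convex, let $W$ be its projection onto $U$, and suppose that $0\in\operatorname{ri}W$. Then $(\operatorname{cl}G)(0)=\operatorname{cl}(G(0))$.*

**Proof.** The inclusion $\supseteq$ is clear. Since $0\in\operatorname{ri}W$, the linear hull of $W$ has a basis $w_1,\dots,w_r$ such that $w_i$ and $w_{r+i}:=-w_i$ belong to $W$. Choose $y_j$ with $(w_j,y_j)\in G$ for $j=1,\dots,2r$.

Given $(w,y)\in G$, write $-w=\sum_{i=1}^rt_iw_i$, and put $\lambda_i:=\max\{t_i,0\}$ and $\lambda_{r+i}:=\max\{-t_i,0\}$. Then $w+\sum_j\lambda_jw_j=0$, so the convexity of $G$ gives

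$$\frac{y+\sum_j\lambda_jy_j}{1+\sum_j\lambda_j}\in G(0).$$

If $(w,y)$ tends to $(0,\bar y)$ within $G$, then all $\lambda_j$ tend to $0$ and this point tends to $\bar y$. $\square$

**Lemma 3.2** *Let $G\subseteq U\times Y$ be convex and let $c\in Y$. Put $e:=(0,c)$, and suppose that $z+te\notin\operatorname{cl}G$ for some $z\in\operatorname{cl}G$ and $t\in\mathbb R$. Then*

$$\bigcap_{u^*\in U^*}\operatorname{cl}(L_{u^*}G)\subseteq(\operatorname{cl}G)(0).$$

**Proof.** Let $\bar y$ belong to the intersection, and put $\bar z:=(0,\bar y)$ and $\sigma:=\delta^*(\cdot|G)$. By (1) it suffices to show, for every $z^*=(w^*,y^*)$, that

$$\langle z^*,\bar z\rangle\le\sigma(z^*).\tag{3}$$

Suppose first that $\langle z^*,e\rangle=\langle y^*,c\rangle\ne0$. For $u^*:=w^*/\langle y^*,c\rangle$ we have

$$\langle y^*,L_{u^*}(w,y)\rangle=\langle w^*,w\rangle+\langle y^*,y\rangle.$$

Hence $y^*$ is bounded above by $\sigma(z^*)$ on $L_{u^*}G$, and therefore on its closure. This closure contains $\bar y$, which gives (3).

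Now suppose that $\langle z^*,e\rangle=0$. By (1) there is some $z_1^*$ with

$$\langle z_1^*,z\rangle\le\sigma(z_1^*)<\langle z_1^*,z+te\rangle.$$

Thus $\sigma(z_1^*)$ is finite and $\langle z_1^*,e\rangle\ne0$. For $\varepsilon>0$ the first case applies to $z^*+\varepsilon z_1^*$ and yields

$$\langle z^*+\varepsilon z_1^*,\bar z\rangle\le\sigma(z^*+\varepsilon z_1^*)\le\sigma(z^*)+\varepsilon\sigma(z_1^*).$$

Letting $\varepsilon\to0$ we obtain (3). $\square$

The following statement contains [5, Theorem 4.3], whose hypotheses on $c$ are (i) and (ii).

**Theorem 3.3 (Duality theorem)** *Let $f:X\to\hat{\mathcal C}^\star$ and $g:U\to\hat{\mathcal C}^\star$, let $A:X\to U$ be linear, and let $c\in Y$. Put*

$$p(x):=f(x)\oplus g(Ax),\qquad d_c(u^*):=\boxminus\big(f_c^*(A^Tu^*)\oplus g_c^*(-u^*)\big),$$

$$P:=\inf_{x\in X}p(x),\qquad D_c:=\sup_{u^*\in U^*}d_c(u^*).$$

*Then weak duality holds: $D_c\le P$, that is, $P\subseteq D_c$.*

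*Assume in addition that $f$ and $g$ are convex and that*

$$0\in\operatorname{ri}(\operatorname{dom}g-A\operatorname{dom}f).\tag{4}$$

*Then $P\ne\emptyset$. With $K:=0^+P$, strong duality $D_c=P$ holds whenever*

$$c\notin K\cap(-K)\qquad\text{or}\qquad K=Y.\tag{5}$$

*In particular, it holds in each of the following cases:*

(i) *$c\in\operatorname{ri}K\cup(-\operatorname{ri}K)$, and either $K$ is not a linear subspace or $K=Y$;*

(ii) *$K\subsetneq Y$ is a linear subspace and $c\in Y\setminus K$.*

**Proof.** Consider the set

$$G:=\{(u-Ax,\ y+y')\mid(x,y)\in\operatorname{gr}f,\ (u,y')\in\operatorname{gr}g\}\subseteq U\times Y.$$

We have $G(0)=\bigcup_x(f(x)+g(Ax))$ and

$$L_{u^*}G=\bigcup_{x\in X}\big(f(x)-\langle A^Tu^*,x\rangle c\big)+\bigcup_{u\in U}\big(g(u)+\langle u^*,u\rangle c\big).$$

The definitions and (2) therefore give

$$P=\operatorname{cl}\operatorname{conv}G(0),\qquad d_c(u^*)=\operatorname{cl}\operatorname{conv}L_{u^*}G.\tag{6}$$

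Since $L_{u^*}(0,y)=y$, we have $G(0)\subseteq L_{u^*}G$ for every $u^*$. This proves weak duality.

Now let $f$ and $g$ be convex and assume (4). As a linear image of $\operatorname{gr}f\times\operatorname{gr}g$, the set $G$ is convex, so the convex hulls in (6) can be dropped. The projection of $G$ onto $U$ is $\operatorname{dom}g-A\operatorname{dom}f$. Hence $G(0)\neq\emptyset$, and Lemma 3.1 gives

$$P=(\operatorname{cl}G)(0).\tag{7}$$

If $K=Y$, then $P=Y$ and weak duality gives $D_c=P$. If $c\notin K\cap(-K)$, there are $y\in P$ and $t\in\mathbb R$ with $y+tc\notin P$. By (7), Lemma 3.2 applies with $z=(0,y)$, and

$$D_c=\bigcap_{u^*\in U^*}\operatorname{cl}(L_{u^*}G)\subseteq(\operatorname{cl}G)(0)=P.$$

This proves strong duality under (5).

It remains to see that (i) and (ii) imply (5). For (ii) this is immediate. For (i), suppose that $c\in K\cap(-K)$ and, changing the sign of $c$ if necessary, that $c\in\operatorname{ri}K$. For each $k\in K$ there is $\varepsilon>0$ with $c-\varepsilon k\in K$, and adding $-c\in K$ gives $-\varepsilon k\in K$. Thus $K$ is a linear subspace, and (i) forces $K=Y$. $\square$

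The theorem is now proved. Formula (6) also shows what happens for the directions that were left out. Here $f(X)$ and $g(U)$ denote the unions of the values of $f$ and $g$.

**Proposition 3.4** *With the notation of Theorem 3.3, suppose that $P\ne\emptyset$ and $c\in K\cap(-K)$. Then*

$$\forall u^*\in U^*:\quad d_c(u^*)=\operatorname{cl}\operatorname{conv}\big(f(X)+g(U)\big).$$

**Proof.** By weak duality, the closed convex set $d_c(u^*)$ contains a line $y+\mathbb Rc\subseteq P$. For $s\in d_c(u^*)$ and $t\in\mathbb R$, it therefore contains

$$\lim_{k\to\infty}\Big(\big(1-\tfrac1k\big)s+\tfrac1k(y+ktc)\Big)=s+tc.$$

With (6) this gives $d_c(u^*)=\operatorname{cl}\operatorname{conv}(L_{u^*}G+\mathbb Rc)$. The set $L_{u^*}G+\mathbb Rc$ does not depend on $u^*$. Hence $d_c(u^*)=d_c(0)$, and $L_0G=f(X)+g(U)$. $\square$

Combining the two results, we obtain an exact criterion.

**Corollary 3.5** *Let $f$ and $g$ be convex and let (4) hold. Then $D_c=P$ if and only if $c\notin K\cap(-K)$ or $P=\operatorname{cl}(f(X)+g(U))$.*

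**Proof.** If $c\notin K\cap(-K)$, apply Theorem 3.3. Otherwise Proposition 3.4 gives $D_c=\operatorname{cl}(f(X)+g(U))$, because $f(X)+g(U)=L_0G$ is convex. $\square$

## 4 Two special cases

First let $X=U=Y$, let $A$ be the identity, and let $S\subseteq Y$ be nonempty, closed and convex. Take $f(x)=\{x\}$, and let $g(u)=\{0\}$ for $u\in S$ and $g(u)=\emptyset$ otherwise. Then $P=S$, and (4) holds because $\operatorname{dom}f=X$. For every $c$ outside the lineality space of $S$, Theorem 3.3 and (6) give

$$S=\bigcap_{u^*\in U^*}\operatorname{cl}\{x+\langle u^*,u-x\rangle c\mid x\in Y,\ u\in S\};$$

compare [5, (14)]. For every other $c$ the intersection equals $Y$, by Proposition 3.4. If $S=\mathbb R_+^2$, for instance, the formula holds exactly when $c\ne0$, whereas condition (i) admits only the open first and third quadrants.

Next suppose that $\operatorname{gr}f$ and $\operatorname{gr}g$ are convex polyhedra. A linear image of a convex polyhedron is again one [9, Theorem 19.3], so $G$ is closed and (7) holds without Lemma 3.1. In Theorem 3.3, condition (4) may then be replaced by the feasibility condition $\operatorname{dom}g\cap A\operatorname{dom}f\ne\emptyset$; compare [5, Remark 5.1].
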